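# On the worst-case relative error in estimating the finite time survival probability with zero initial surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the relative error can be when the finite time survival probability with zero initial surplus is estimated in the classical risk model. Only the net profit condition is assumed. Let $t$ be the horizon, let $T$ be the length of the claims record, and put $\theta=t/T$. For $\theta\le 1/2$, we prove that the largest relative variance of the best unbiased estimator, over all intensities and claim size distributions, is exactly
$$\sqrt{1-\theta^2}+\theta\arccos(-\theta)-1 .$$
As $\theta\to0$, the minimax relative mean squared error over all estimators is asymptotic to $\pi\theta/2$. If the net profit condition may be violated by any fixed margin, the minimax risk equals that of the estimator $0$. We also obtain a sharp distribution-free bound for the asymptotic variance of the kernel estimator of Zhang, Yang and Yang.

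**Keywords:** Finite time survival probability, Net profit condition, Relative error, Unbiased estimator, Minimax risk, Stein identity.

## 1 Introduction

An estimate of a survival probability is useful only if something is known about its accuracy. In this paper we look for a guarantee of accuracy that requires no knowledge of the claim size distribution.

Consider the surplus process
$$U_t=ct-S_t,\qquad S_t=\sum_{j=1}^{N_t}X_j ,$$
with zero initial surplus and known premium rate $c>0$. Here $\{N_t\}$ is a Poisson process with intensity $\lambda>0$. The claims $X_j$ are independent of it and are i.i.d. copies of a variable $X\ge0$ with distribution $F$ and mean $\mu$. The finite time survival probability is
$$\varphi(t)=\mathbb P(U_s\ge0\text{ for all }s\le t).$$

Frees (1986) proved the consistency of sample reuse estimators of ruin probabilities, and Croux and Veraverbeke (1990) applied U-statistics to the infinite horizon. Loisel et al. (2008) studied empirical finite time ruin probabilities. For $\varphi(t)$ itself, Qin and Pitts (2011) proved the asymptotic normality of a plug-in estimator based on Seal's formula. Zhang, Yang and Yang (2013) combined that formula with kernel smoothing and Fourier inversion, and computed the asymptotic variance. These are limit theorems for a fixed claim size distribution. More recently, Henkes et al. (2026) studied data-driven capital buffers on a large deviation scale, for parametric classes or under exponential moment bounds.

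Zhang, Yang and Yang observe in their simulations that $\varphi(t)$ is easier to estimate for some claim size densities than for others. This raises a question: *among all models that satisfy the net profit condition, how hard is the hardest one?* Since $\varphi(t)$ can be arbitrarily small when the safety loading is small, the error should be measured relative to $\varphi(t)$. It is then not clear that the answer is finite. The standard variance bound for averages over subsamples gives the relative variance $\theta(1-\varphi(t))/\varphi(t)$, which is unbounded over these models.

We show that the answer is finite and find the sharp constant. The worst case is the Brownian limit of many small claims and vanishing loading. The bounds hold for finite samples and need no smoothness and no moment beyond the mean. We know of no earlier bound of this kind, even with a non-sharp constant. The main new ingredient is a test function for the Stein identity of two correlated copies of the surplus.

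Section 2 describes the estimator and Section 3 states the results. Section 4 contains examples and Section 5 some open questions. The proofs are collected in the Appendix.

## 2 The estimator

Write $x_+=\max(x,0)$. For any claim size distribution on $[0,\infty)$, Seal's formula reads
$$\varphi(t)=\mathbb E\Big(1-\frac{S_t}{ct}\Big)_+ ;\tag{2.1}$$
see Takács (1967).

Suppose that $\lambda$ and $F$ are both unknown and that the claims process is observed on $[0,T]$. Put $N=N_T$ and $\theta=t/T$. If $\theta\le1$, retaining each observed claim independently with probability $\theta$ produces a copy of $S_t$. Averaging over this thinning gives
$$\hat\varphi(t)=\sum_{I\subset\{1,\dots,N\}}\theta^{|I|}(1-\theta)^{N-|I|}\Big(1-\frac1{ct}\sum_{j\in I}X_j\Big)_+ .\tag{2.2}$$
We use the same formula for $\theta>1$. Since $(1-|x|)_+$ is the Fourier transform of $(1-\cos\omega)/(\pi\omega^2)$, we also have
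$$\hat\varphi(t)=\frac1{\pi ct}\int\frac{1-\cos(\omega ct)}{\omega^2}\prod_{j=1}^N\big(1-\theta+\theta e^{i\omega X_j}\big)\,d\omega .\tag{2.3}$$
The construction is standard. It is a form of sample reuse, and its weights are those of Good and Toulmin (1956).

We shall also consider the sampling scheme of Zhang, Yang and Yang (2013), in which $\lambda$ is known and $n$ claims are observed. Under the conditions of their Proposition 2, their kernel estimator has variance $\sigma^2(t)/n+o(1/n)$, where, in their notation,
$$\sigma^2(t)=\lambda^2c^{-2}e^{-2\lambda t}\big(B_0(t)+B_1(t)+2B_2(t)\big).$$
The $B_i(t)$ are the variances and the covariance of two functions of $X$ whose sum is $e^{\lambda t}\,\mathbb E[(ct-S_t-X)_+\mid X]$, with $X$ independent of $S_t$. Hence
$$\sigma^2(t)=\frac{\lambda^2}{c^2}\operatorname{Var}D(X),\qquad D(x)=\mathbb E\min\{x,(ct-S_t)_+\}.\tag{2.4}$$
We take (2.4) as the definition of $\sigma^2(t)$ for arbitrary $F$.

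## 3 Assumption and risk bounds

Our only assumption is the net profit condition, with equality allowed.

**Assumption N** $\lambda\mu\le c$.

For $\rho\ge1$, let $\mathcal P_\rho$ be the set of pairs $(\lambda,F)$ with $\lambda\mu\le\rho c$. Thus Assumption N defines $\mathcal P_1$.

**Proposition 1** *For all $t,T>0$, the estimator $\hat\varphi(t)$ is unbiased. It has uniformly minimum variance among the estimators that are unbiased on $\mathcal P_1$.*

For $0\le\theta\le1$ define
$$\kappa(\theta)=\sqrt{1-\theta^2}+\theta\arccos(-\theta)=1+\frac\pi2\theta+\frac12\theta^2+O(\theta^4).$$
If $Z,Z'$ are standard jointly normal variables with correlation $\theta$, then
$$\mathbb E Z_+Z'_+=\kappa(\theta)/(2\pi).\tag{3.1}$$
This classical formula is known as the arc-cosine kernel; see Cho and Saul (2009). Put
$$V(t,T)=\sup_{\mathcal P_1}\frac{\operatorname{Var}\hat\varphi(t)}{\varphi(t)^2}.$$

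**Theorem 1** *Let $\theta=t/T$.*

1. *If $\theta\le1/2$, then $V(t,T)=\kappa(\theta)-1$.*
2. *If $1/2<\theta\le1$, then $\kappa(\theta)\le 1+V(t,T)\le1.03\,\kappa(\theta)$.*
3. *If $\theta>1$, then $V(t,T)=\infty$.*

Thus an unbiased estimator with bounded relative variance on $\mathcal P_1$ exists exactly when the record is at least as long as the horizon.

**Remark 1** The suprema do not change if we require $\lambda\mu<c$ and a smooth, compactly supported claim size density. They are approached by claims of a fixed size. By (A.1) below, the first two moments of $\hat\varphi(t)$ are weakly continuous in $F$, so the atom can be replaced by a narrow density just to its left.

**Remark 2** Suppose that Assumption N holds and $T\ge2t$. By Cantelli's inequality,
$$\hat\varphi(t)\Big/\Big(1+\sqrt{(\kappa(\theta)-1)(1-\alpha)/\alpha}\Big)$$
is a lower confidence limit for $\varphi(t)$ with coverage at least $1-\alpha$. No variance estimate is needed.

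The first-order term of Theorem 1 gives a bound for the kernel estimator.

**Corollary 1** *Under Assumption N, for every $t>0$,*
$$\sigma^2(t)\le\frac\pi2\,\lambda t\,\varphi(t)^2 .\tag{3.2}$$
*The constant is best possible. Indeed, if $c=\lambda\mu$ and $\mathbb EX^2<\infty$, then*
$$\lim_{t\to\infty}\frac{\sigma^2(t)}{\lambda t\,\varphi(t)^2}=\frac\pi2\cdot\frac{\operatorname{Var}X}{\mathbb EX^2}.\tag{3.3}$$

We next allow biased estimators. Define the minimax relative risk
$$R_\rho(t,T)=\inf_{\tilde\varphi}\ \sup_{\mathcal P_\rho}\ \mathbb E\Big(\frac{\tilde\varphi}{\varphi(t)}-1\Big)^2 ,$$
where $\tilde\varphi$ is any estimator based on the record over $[0,T]$. The estimator $0$ has risk $1$.

**Theorem 2**

1. *If $\theta=t/T\le1/2$, then*
$$\frac{\pi\theta/2}{(1+\sqrt{2\pi}\,\theta^{1/3})^2(1+4\pi^2\theta^{1/3})}\le R_1(t,T)\le\kappa(\theta)-1 .$$
*In particular, $R_1(t,T)\sim\pi t/(2T)$ as $t/T\to0$, and $\hat\varphi(t)$ is asymptotically minimax.*
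2. *If $\rho>1$, then $R_\rho(t,T)=1$ for all $t,T>0$.*

So the net profit condition is the exact boundary for estimation with uniformly small relative error.

Finally, suppose that $\lambda$ is known and $n$ claims are observed. Let $R^{(n)}(t)$ be the minimax relative risk in this scheme, over all $F$ on $[0,\infty)$ that satisfy Assumption N.

**Theorem 3** *Put $m=n-2\sqrt{n\log n}$. If $m\ge2\lambda t$, then*
$$R^{(n)}(t)\le\kappa(\lambda t/m)-1+n^{-2}.$$
*If $\lambda t\to\infty$ and $\lambda t/n\to0$, then $R^{(n)}(t)\sim\pi\lambda t/(2n)$.*

## 4 Examples

**Example 1.** Theorem 1 gives the following worst-case values under Assumption N.

| $T/t$ | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| Relative variance | 0.913 | 0.334 | 0.162 | 0.0316 | 0.0158 |
| Relative standard deviation | 0.956 | 0.578 | 0.403 | 0.178 | 0.126 |

They do not involve $\lambda$.

**Example 2.** Suppose that every claim is at least $ct$. Then $\varphi(t)=e^{-\lambda t}$ and $\hat\varphi(t)=(1-\theta)^N$, so the relative variance is $e^{\lambda t\theta}-1$. This is unbounded in $\lambda$. Assumption N forces $\lambda t\le1$ and reduces it to at most $e^\theta-1$.

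**Example 3.** Zhang, Yang and Yang (2013) simulate with $n=300$, $\lambda t\le6$ and positive loading. By (3.2), the asymptotic relative standard deviation $\sigma(t)/(\sqrt n\,\varphi(t))$ in such a design is below $0.178$ for every claim size density. For their exponential, mixed exponential and Gamma$(6,1)$ densities, the zero-loading limit (3.3) equals $\pi/4$, $5\pi/18$ and $\pi/14$, respectively. In this limit the gamma density is the easiest because its coefficient of variation is the smallest.

## 5 Concluding remarks

Under the net profit condition, we have found the sharp distribution-free bound for the relative error in estimating $\varphi(t)$. It is exact for unbiased estimators when $T\ge2t$, and asymptotically exact for all estimators as $t/T\to0$.

For $t\le T<2t$ we have determined the worst-case relative second moment only to within 3%. We expect $V(t,T)=\kappa(\theta)-1$ there too, but have not proved it. The case of positive initial surplus is also open, since our argument relies on (2.1).

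## References

[1] Arras, B., Houdré, C., 2019. On Stein's Method for Infinitely Divisible Laws with Finite First Moment. Springer, Cham.

[2] Cho, Y., Saul, L.K., 2009. Kernel methods for deep learning. Advances in Neural Information Processing Systems 22.

[3] Croux, K., Veraverbeke, N., 1990. Nonparametric estimators for the probability of ruin. Insurance: Mathematics and Economics 9, 127-130.

[4] Frees, E.W., 1986. Nonparametric estimation of the probability of ruin. ASTIN Bulletin 16, S81-S90.

[5] Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli 1, 59-79.

[6] Good, I.J., Toulmin, G.H., 1956. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43, 45-63.

[7] Henkes, Y., van Parys, B.P.G., Zwart, B., 2026. Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.

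[8] Last, G., Penrose, M., 2017. Lectures on the Poisson Process. Cambridge University Press.

[9] Loisel, S., Mazza, C., Rullière, D., 2008. Robustness analysis and convergence of empirical finite-time ruin probabilities and estimation risk solvency margin. Insurance: Mathematics and Economics 42, 746-762.

[10] Qin, L., Pitts, S.M., 2011. Nonparametric estimation of the finite-time survival probability with zero initial capital in the classical risk model. Methodology and Computing in Applied Probability, published online.

[11] Takács, L., 1967. Combinatorial Methods in the Theory of Stochastic Processes. Wiley, New York.

[12] Zhang, Z., Yang, H., Yang, H., 2013. On a nonparametric estimator for the finite time survival probability with zero initial surplus. Manuscript dated March 25, 2013.

## Appendix

### A Proofs of the results in Section 3

Except in the proof of (3.3), we choose the monetary unit so that $ct=1$. Write $\varphi=\varphi(t)$ and $\nu=\lambda tF$. Assumption N becomes $\int x\,\nu(dx)\le1$. Put
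$$q(\omega)=\frac{1-\cos\omega}{\pi\omega^2},\qquad e_\omega(x)=e^{i\omega x}-1 .$$

The claims observed in $[0,T]$ form a Poisson process with intensity measure $\nu/\theta$. For bounded complex $u$ we therefore have
$$\mathbb E\prod_{j\le N}(1+u(X_j))=\exp\Big(\theta^{-1}\int u\,d\nu\Big).$$
Applying this to (2.3) and to its square gives $\mathbb E\hat\varphi(t)=\mathbb E(1-S_t)_+=\varphi$ and $\mathbb E\hat\varphi(t)^2=J(\theta)$, where
$$J(s)=\iint q(\omega)q(\omega')\exp\Big\{\int\big(e_\omega+e_{\omega'}+s\,e_\omega e_{\omega'}\big)\,d\nu\Big\}\,d\omega\,d\omega' .\tag{A.1}$$
In particular, $J(0)=\varphi^2$.

**Proof of Proposition 1.** We have just shown unbiasedness. The counting measure $\sum_{j\le N}\delta_{X_j}$ is sufficient, and $\hat\varphi(t)$ is a function of it.

Suppose that a function of this measure has mean zero throughout $\mathcal P_1$. Restrict $F$ to a finite set $\{x_1,\dots,x_d\}$. The counts at these points are independent Poisson variables whose means fill an open set. Comparing power series coefficients shows that the function vanishes on all configurations carried by this set, hence on all configurations. So the counting measure is complete, and the Lehmann–Scheffé theorem applies. □

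For $0\le s\le1$, let $A,B,B'$ be independent compound Poisson variables with Lévy measures $s\nu$, $(1-s)\nu$ and $(1-s)\nu$. Define
$$W=1-A-B,\qquad W'=1-A-B' .$$
The pair $(W,W')$ is exchangeable, and each coordinate is distributed as $U_t$. The following lemma is a case of the Poisson covariance expansion; see Chapter 18 of Last and Penrose (2017).

**Lemma 1** *The function $J$ is entire and has nonnegative Taylor coefficients. For $0\le s\le1$,*
$$J(s)=\mathbb E\,W_+W'_+,\qquad J'(s)=\int\mathbb E\big[\min(x,W_+)\min(x,W'_+)\big]\,\nu(dx).$$

**Proof.** The function $q$ is integrable, $\nu$ is finite and $|e_\omega|\le2$, so $J$ is entire. Moreover,
$$J^{(j)}(0)=\int\Big(\int q(\omega)\,\mathbb Ee^{i\omega S_t}\prod_{l=1}^je_\omega(x_l)\,d\omega\Big)^2\nu(dx_1)\cdots\nu(dx_j).$$
The inner integral is real, by the symmetry $\omega\mapsto-\omega$. Hence $J^{(j)}(0)\ge0$.

Since $e_{\omega+\omega'}=e_\omega+e_{\omega'}+e_\omega e_{\omega'}$, the exponential in (A.1) is the joint characteristic function of $(A+B,A+B')$. This gives the formula for $J(s)$. Differentiation multiplies the integrand by $\int e_\omega e_{\omega'}\,d\nu$. The formula for $J'(s)$ then follows from
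$$\int q(\omega)e^{i\omega y}e_\omega(x)\,d\omega=-\min\{x,(1-y)_+\},\qquad x,y\ge0.\quad■$$

We now construct the test function. Fix $r\in[0,1/2]$, and for $a,b>0$ put
$$Q_r(a,b)=a^2-2rab+b^2,\qquad \ell(a,b)=\frac{b^2}{Q_r(a,b)} .$$

**Lemma 2** *For $a,b,v>0$,*
$$\ell(a,b+v)+\ell(b,a+v)\ge\ell(a,b)+\ell(b,a).$$

**Proof.** By homogeneity, assume that $a+b+v=1$. Put
$$w=a+b=1-v,\qquad\Lambda=2+2r,\qquad z=\Lambda ab,\qquad\beta=\frac r{1+r}.$$
Then $Q_r(a,b)=w^2-z$, and
$$\Pi:=Q_r(a,b+v)\,Q_r(b,a+v)=\{1-\Lambda a(1-a)\}\{1-\Lambda b(1-b)\}=(1-z)^2-\Lambda v(w-z).$$
Bringing each side of the claimed inequality to a common denominator gives
$$\ell(a,b)+\ell(b,a)=1+\frac{\beta z}{w^2-z},$$
$$\ell(a,b+v)+\ell(b,a+v)=1+\frac{v^2+(1-2r)vz+\beta z(1-z)}{\Pi}.$$
Using $\beta\Lambda=2r$ and $1-w^2=v(1+w)$, we find that the second expression minus the first equals $v\,p(z)/\{\Pi(w^2-z)\}$, where
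$$p(z)=\{v+(1-2r)z\}(w^2-z)+2rz(w-z)-\beta(1+w)z(1-z).$$

Fix $v$. The coefficient of $z^2$ in $p$ is $-1+\beta(1+w)$, which is negative because $\beta\le1/3$. Thus $p$ is concave, and it suffices to check the endpoints of $0\le z\le\Lambda w^2/4$.

At the left endpoint, $p(0)=vw^2>0$. The right endpoint corresponds to $a=b$. There, with $y=a/(a+v)\in(0,1)$, the difference equals $2/Q_r(y,1)-2/Q_r(1,1)$. This is nonnegative, because
$$Q_r(1,1)-Q_r(y,1)=(1-y)(1+y-2r)\ge0 .\quad■$$

Define
$$G(a,b)=\int_0^a\ell(y,b)\,dy\quad\text{for }a,b>0,$$
and $G(a,b)=0$ otherwise. For $r=0$ this is $b\arctan(a/b)$ on the positive quadrant. The function $G$ is continuous, nonnegative and nondecreasing in $a$. For $r\le s\le1$ put
$$\Gamma_r=\int_0^\infty\frac{dy}{Q_r(y,1)}=\frac{\arccos(-r)}{\sqrt{1-r^2}},\qquad L=s\Gamma_r+\frac{1-s}{1-r},$$
$$\mathcal D_xG(a,b)=G(a,b)-sG(a-x,b-x)-(1-s)G(a-x,b).$$

**Lemma 3** *For all real $a,b$ and all $x\ge0$,*
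$$aG(a,b)+bG(b,a)=\Gamma_r\,a_+b_+,\tag{A.2}$$
$$x\{\mathcal D_xG(a,b)+\mathcal D_xG(b,a)\}\ge L\min(x,a_+)\min(x,b_+).\tag{A.3}$$

**Proof.** All terms vanish unless $a,b>0$, so assume this. We have
$$G(a,b)=b\,g(a/b),\qquad g(y)=\int_0^y\frac{du}{Q_r(u,1)}.$$
The substitution $u\mapsto1/u$ gives $g(y)+g(1/y)=\Gamma_r$, which proves (A.2).

Next,
$$(\partial_a+\partial_b)G(a,b)=g(a/b)+\frac{b(b-a)}{Q_r(a,b)},$$
and therefore
$$(\partial_a+\partial_b)\{G(a,b)+G(b,a)\}=\Gamma_r+\frac{(a-b)^2}{Q_r(a,b)} .$$
Let $\Delta(x)=\mathcal D_xG(a,b)+\mathcal D_xG(b,a)$, so that $\Delta(0)=0$. For $0<x<\min(a,b)$, put $\bar a=a-x$ and $\bar b=b-x$. By Lemma 2,
$$\begin{aligned}
\Delta'(x)&=s\Gamma_r+\frac{s(\bar a-\bar b)^2}{Q_r(\bar a,\bar b)}+(1-s)\{\ell(\bar a,\bar b+x)+\ell(\bar b,\bar a+x)\}\\
&\ge s\Gamma_r+\frac{s(\bar a-\bar b)^2+(1-s)(\bar a^2+\bar b^2)}{Q_r(\bar a,\bar b)}\\
&=s\Gamma_r+\frac{(\bar a-\bar b)^2+2(1-s)\bar a\bar b}{(\bar a-\bar b)^2+2(1-r)\bar a\bar b}\ \ge\ L ,
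\end{aligned}$$
where the last step uses $s\ge r$.

For $x\ge\min(a,b)$, the terms $G(a-x,b-x)$ and $G(b-x,a-x)$ vanish. Since $G$ is nondecreasing in its first argument, $\Delta$ is nondecreasing on this range. Hence $\Delta(x)\ge L\min(x,a,b)$ for all $x\ge0$. Finally, $x\min(x,a,b)\ge\min(x,a)\min(x,b)$, which proves (A.3). ■

**Lemma 4** *Suppose that Assumption N holds. For $0\le r\le1/2$ and $r\le s\le1$,*
$$\frac{J'(s)}{J(s)}\le\frac{\Gamma_r}{s\Gamma_r+(1-s)/(1-r)} .$$

**Proof.** A compound Poisson variable $Y$ with Lévy measure $\eta$ and finite mean satisfies
$$\mathbb E[Yu(Y)]=\int x\,\mathbb Eu(Y+x)\,\eta(dx)$$
for every bounded measurable $u$. This is the Stein identity for infinitely divisible laws, a case of the Mecke equation; see Arras and Houdré (2019).

The function $G$ is bounded on $(-\infty,1]^2$. Applying the identity to $A$ and to $B$ gives
$$\mathbb E[(A+B)G(W,W')]=\int x\,\mathbb E\big[sG(W-x,W'-x)+(1-s)G(W-x,W')\big]\nu(dx).$$
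Since $W=1-A-B$, it follows that
$$\mathbb E[WG(W,W')]=\Big(1-\int x\,\nu(dx)\Big)\mathbb EG(W,W')+\int x\,\mathbb E\,\mathcal D_xG(W,W')\,\nu(dx).$$
The first term on the right is nonnegative by Assumption N. Drop it, and add the same inequality with $W$ and $W'$ exchanged. By Lemmas 1 and 3, the result is $\Gamma_rJ(s)\ge LJ'(s)$. ■

All lower bounds use one family of models. For an integer $k$ and a real $h<\sqrt k$, let $\mathcal M(k,h)$ be the model with
$$X\equiv1/k,\qquad\lambda t=k-h\sqrt k .$$
In this model $\lambda\mu/c=1-h/\sqrt k$. Let $M$ be Poisson with mean $k-h\sqrt k$, and put
$$g_k(h)=\sqrt k\,\varphi=k^{-1/2}\,\mathbb E(k-M)_+ .$$
Differentiating in the Poisson mean and applying the central limit theorem, we obtain, as $k\to\infty$,
$$g_k(h)\to\Psi(h):=\mathbb E(h+Z)_+,\qquad g_k'(h)=\mathbb P(M\le k-1)\to\Phi(h).\tag{A.4}$$
Here $Z$ is standard normal with distribution function $\Phi$.

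**Proof of Theorem 1.** *Upper bounds.* Note that $\kappa(0)=1$ and $\kappa'(s)=\arccos(-s)$. For $s\le1/2$, Lemma 4 with $r=s$ gives
$$\frac{J'(s)}{J(s)}\le\frac{\Gamma_s}{s\Gamma_s+1}=\frac{\kappa'(s)}{\kappa(s)} .$$
Integrating yields $J(\theta)\le\kappa(\theta)\varphi^2$ for $\theta\le1/2$.

For $1/2\le s\le1$, Lemma 4 with $r=1/2$ gives
$$\frac{J'(s)}{J(s)}\le\frac1{s+(1-s)b_0},\qquad b_0=\frac{3\sqrt3}{2\pi}.$$
For $s<1$ we also have
$$\frac{\kappa'(s)}{\kappa(s)}=\frac1{s+(1-s)b(s)},\qquad b(s)=\frac{\tan(\alpha/2)}{\alpha},\quad\alpha=\arccos(-s).$$
The function $b$ is increasing and $b(1/2)=b_0$, so the first of these fractions is at least the second. Integrating their difference over all of $[1/2,1]$, we obtain for $1/2<\theta\le1$
$$\frac{J(\theta)}{\kappa(\theta)\varphi^2}\le\frac{\kappa(1/2)}{\kappa(1)}\Big(\frac2{1+b_0}\Big)^{1/(1-b_0)}=1.027\ldots<1.03 .$$

*Lower bounds.* Let $j_k=J/\varphi^2$ in the model $\mathcal M(k,0)$, which belongs to $\mathcal P_1$. For $0\le s\le1$, the pair $\sqrt k\,(W,W')$ converges in law to a standard normal pair with correlation $s$, and its fourth moments are bounded. By Lemma 1 and (3.1), $j_k(s)\to\kappa(s)$. This completes parts 1 and 2.

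The $j_k$ have nonnegative Taylor coefficients, so on the unit disc they are bounded by $\sup_kj_k(1)<\infty$. By Vitali's theorem,
$$j_k''(s)\to\kappa''(s)=(1-s^2)^{-1/2},\qquad0\le s<1.$$
For $\theta>1$, Taylor expansion at $s$ gives $j_k(\theta)\ge\frac12(\theta-1)^2j_k''(s)$. Letting $k\to\infty$ and then $s\uparrow1$ proves part 3. □

**Proof of Corollary 1.** At $s=0$ the variables $W$ and $W'$ are independent. Lemma 1 and Lemma 4 with $r=0$ give
$$\lambda t\,\mathbb ED(X)^2=J'(0)\le\frac\pi2\varphi^2 .$$
Since $\lambda/c=\lambda t$ in our units, (2.4) implies (3.2).

For (3.3), return to the original units. By the central limit theorem,
$$D(x)=\int_0^x\mathbb P(ct-S_t>y)\,dy\to\frac x2 .$$
As $0\le D(x)\le x$, dominated convergence gives $\operatorname{Var}D(X)\to\frac14\operatorname{Var}X$. Also
$$(ct\,\varphi(t))^2=\big(\mathbb E(ct-S_t)_+\big)^2\sim\frac{\lambda t\,\mathbb EX^2}{2\pi}.$$
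This proves (3.3). The ratio $\operatorname{Var}X/\mathbb EX^2$ can be made arbitrarily close to $1$, for example by lognormal claims. □

**Proof of Theorem 2.** *Part 1.* The upper bound follows from Theorem 1. For the lower bound we use the van Trees inequality (Gill and Levit, 1995). Consider a smooth family with parameter $h\in[0,\varepsilon]$ and Fisher information $I(h)$, and a smooth prior density $w$ that vanishes at the endpoints. For any estimator $\tilde g$ of a smooth function $g(h)$,
$$\int\mathbb E_h(\tilde g-g(h))^2w(h)\,dh\ge\frac{\big(\int g'w\big)^2}{\int Iw+\int (w')^2/w}.$$

Take $w(h)=(2/\varepsilon)\sin^2(\pi h/\varepsilon)$, for which $\int(w')^2/w=4\pi^2/\varepsilon^2$. Apply the inequality to the models $\mathcal M(k,h)$ with $0\le h\le\varepsilon$, which lie in $\mathcal P_1$, and to $g=g_k$. Since $g_k$ is increasing,
$$R_1(t,T)\ge\frac{\big(\int g_k'w\big)^2}{g_k(\varepsilon)^2\,\big(\int Iw+4\pi^2/\varepsilon^2\big)} .\tag{A.5}$$

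The sufficient statistic $N$ is Poisson with mean $(k-h\sqrt k)/\theta$. Hence
$$I(h)=\frac k{\theta(k-h\sqrt k)}\to\frac1\theta$$
uniformly on $[0,\varepsilon]$. Let $k\to\infty$ in (A.5), and use (A.4), $\Phi(h)\ge1/2$ and $\Psi(\varepsilon)\le(2\pi)^{-1/2}+\varepsilon$. We obtain
$$R_1(t,T)\ge\frac{\pi\theta/2}{(1+\sqrt{2\pi}\,\varepsilon)^2(1+4\pi^2\theta/\varepsilon^2)} .\tag{A.6}$$
The choice $\varepsilon=\theta^{1/3}$ completes part 1.

*Part 2.* Fix $h<0$ and $\delta\in(0,1)$. For large $k$, both $\mathcal M(k,h-\delta)$ and $\mathcal M(k,h)$ lie in $\mathcal P_\rho$. Let $\mathbb P_0,\mathbb P_1$ be the corresponding laws of the data, and $\varphi_0,\varphi_1$ the survival probabilities.

Poisson laws with means $a$ and $b$ have Hellinger affinity $\exp\{-(\sqrt a-\sqrt b)^2/2\}$, so their total variation distance is at most $|\sqrt a-\sqrt b|$. The distance $d_k$ between $\mathbb P_0$ and $\mathbb P_1$ therefore satisfies $\limsup_k d_k\le\delta/(2\sqrt\theta)$.

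Let $\tilde\varphi$ have maximal risk $R\le1$ on $\mathcal P_\rho$. By Markov's inequality, the event $\{\tilde\varphi>(1+1/\delta)\varphi_0\}$ has $\mathbb P_0$-probability at most $\delta^2$. Its $\mathbb P_1$-probability is then at most $\delta^2+d_k$. Computing the risk under $\mathbb P_1$ gives
$$R\ge\Big(1-\Big(1+\frac1\delta\Big)\frac{\varphi_0}{\varphi_1}\Big)_+^2\,(1-\delta^2-d_k).$$
By (A.4), $\varphi_0/\varphi_1\to\Psi(h-\delta)/\Psi(h)$ as $k\to\infty$. This ratio tends to $0$ as $h\to-\infty$, by two applications of l'Hôpital's rule. Letting $k\to\infty$, then $h\to-\infty$, and then $\delta\to0$ gives $R\ge1$. The estimator $0$ attains this value. □

**Proof of Theorem 3.** Extend the sample to an infinite i.i.d. sequence, and let $K$ be an independent Poisson variable with mean $m$. Then $X_1,\dots,X_K$ are distributed as the claims of a record of length $m/\lambda$. Let $\hat\varphi^{[j]}$ be (2.2) computed from the first $j$ claims with $\theta=\lambda t/m$, and put
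$$\tilde\varphi_n=\sum_{j=0}^n\mathbb P(K=j)\,\hat\varphi^{[j]} .$$
This estimator uses only $X_1,\dots,X_n$. It is the conditional expectation of $\hat\varphi^{[K]}1_{\{K\le n\}}$ given the claims. On $\{K>n\}$, the squared relative error of the latter variable equals $1$. Jensen's inequality and Theorem 1 therefore give
$$\mathbb E\Big(\frac{\tilde\varphi_n}{\varphi}-1\Big)^2\le\kappa(\lambda t/m)-1+\mathbb P(K>n).$$
By Chernoff's bound, $\mathbb P(K>n)\le\exp\{-(n-m)^2/(2n)\}=n^{-2}$. This proves the first assertion and the asymptotic upper bound.

For the lower bound, fix $\varepsilon>0$ and let $k=\lfloor\sqrt{\lambda t}\rfloor$. For $0\le h\le\varepsilon$ take
$$F=(1-p)\delta_0+p\,\delta_{1/k},\qquad p=\frac{k-h\sqrt k}{\lambda t}.$$
The aggregate claims have the same law as in $\mathcal M(k,h)$. Hence Assumption N holds and $\sqrt k\,\varphi=g_k(h)$. The number of nonzero observations is sufficient and binomial, so
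$$I(h)=\frac{nk}{(\lambda t)^2p(1-p)}\sim\frac n{\lambda t}$$
uniformly in $h$ as $\lambda t\to\infty$. The bound (A.5) applies to $R^{(n)}(t)$ with this $I$. Since $n/(\lambda t)\to\infty$, the calculation that led to (A.6) gives
$$\liminf\frac n{\lambda t}\,R^{(n)}(t)\ge\frac{\pi/2}{(1+\sqrt{2\pi}\,\varepsilon)^2}.$$
Letting $\varepsilon\to0$ completes the proof. □
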